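\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ts}{\theta^*}
\newcommand{\pg}{\pi_\gamma}
\newcommand{\Rg}{R_\gamma}
\newcommand{\tav}{\bar\theta_\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Bias of Constant Step Size Stochastic Gradient Descent\\
from Two Poisson Inequalities}
\author{Claude}
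\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a strongly convex objective, stochastic gradient descent (SGD) with a
constant step-size $\gamma$ converges to a stationary distribution. Dieuleveut,
Durmus and Bach showed that the mean and the second moment of this distribution
have explicit first-order expansions in $\gamma$, with remainder $O(\gamma^2)$.
This is what justifies Richardson-Romberg extrapolation for SGD. We give a short
proof of their theorem. A test function is enclosed between the derivatives,
along the gradient field, of two rational functions that have the same Hessian
at the optimum, and one stationarity identity gives both bounds the same
expansion. The argument uses no moment of the chain beyond the second, and does
not use the gradient flow. It requires three moments of the noise instead of six
or more, and we show that the exponent three cannot be lowered.
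\end{abstract}

\section{Introduction}

Stochastic gradient descent \cite{RM} and its averaged version \cite{PJ} are the
standard ways to minimize a function $f:\R^d\to\R$ whose gradient is only
observed with noise. With a constant step-size $\gamma>0$ and a starting point
$\theta_0\in\R^d$, the iterates and their averages are
\begin{equation}\label{eq:sgd}
\theta^{(\gamma)}_{k+1}=\theta^{(\gamma)}_k
-\gamma\big[f'(\theta^{(\gamma)}_k)+\eps_{k+1}(\theta^{(\gamma)}_k)\big],
\qquad
\bar\theta^{(\gamma)}_k=\frac1{k+1}\sum_{j=0}^k\theta^{(\gamma)}_j ,
\end{equation}
where the $\eps_k$ are independent copies of a centered random field. If $f$ is
strongly convex, the iterates form a Markov chain with a unique stationary
distribution $\pg$. Averaging estimates the mean $\tav$ of $\pg$, which is in
general not the minimizer $\ts$.

The main theorem of Dieuleveut, Durmus and Bach \cite[Theorem~4]{DDB} describes
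this error. It states that $\tav=\ts+\gamma\Delta+O(\gamma^2)$ for an explicit
vector $\Delta$, together with a similar expansion of the second moment. The
delicate point is the remainder. The chain fluctuates at scale $\gamma^{1/2}$,
so cubic terms have size $\gamma^{3/2}$, and one has to show that they cancel on
average. Two methods are given in \cite{DDB}. One works through the equations
satisfied by the first three moment tensors of $\pg$. The other solves the
Poisson equation $\ps{f'}{h'}=g-g(\ts)$, for a test function $g$, by integrating
along the gradient flow, and then studies the regularity of the solution. Both
rest on bounds for high moments of the chain.

Our starting point is that the Poisson equation does not have to be solved. It
is enough to find two functions with
\begin{equation}\label{eq:idea}
\ps{f'}{h_-'}\;\le\; g-g(\ts)\;\le\;\ps{f'}{h_+'},
\qquad h_-''(\ts)=h_+''(\ts).
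\end{equation}
Such a pair exists among the quotients of a polynomial of degree four by
$1+\norm{\theta-\ts}^2$, and it is found by inverting a triangular matrix.

The contributions of this paper are the following.
\begin{itemize}
\item We derive from \eqref{eq:idea} both expansions of \cite[Theorem~4]{DDB},
with remainder $O(\gamma^2)$ and under weaker assumptions
(Section~\ref{sec:moments}). Apart from the construction of $\pg$, the proof
consists of Sections~\ref{sec:prelim} and~\ref{sec:mainproof}.
\item The same argument gives the expansion of $\pg(g)$ for general test
functions $g$ (Section~\ref{sec:weak}).
\item We show that the theorem, which we prove with three moments of the noise,
is false with $p<3$ moments (Section~\ref{sec:noise}).
\end{itemize}

\paragraph{Notations}
We write $\ps\cdot\cdot$ for the inner product of $\R^d$, $\norm\cdot$ for the
Euclidean norm and the induced operator norms, and $x^{\otimes2}=xx^\top$. The
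gradient, Hessian and $j$-th differential of $u$ are $u'$, $u''$ and $u^{(j)}$.
For a matrix $M$, the vector $f'''(\theta)M$ has coordinates
$\sum_{i,j}M_{ij}\,\partial_i\partial_j\partial_l f(\theta)$, $1\le l\le d$. For
matrices $M,N$, the map $Q\mapsto MQN$ is denoted by $M\otimes N$. The integral
of $u$ against a measure $\nu$ is $\nu(u)$. The letter $c$ denotes a positive
constant that may change from line to line. It may depend on $f$, on the law of
the noise and on the test functions at hand, but not on $\gamma$, $k$ or the
point of $\R^d$ considered. The symbol $O(\gamma^a)$ refers to $\gamma\to0$.

\section{Main results}

\subsection{Setting}\label{sec:setting}

Let $f'_k=f'+\eps_k$ be the gradient estimate at step $k$, and let $p\ge2$. We
use the following assumptions.

\begin{description}
\item[A1.] The function $f$ is continuously differentiable and $\mu$-strongly
convex, with $\mu>0$. Thus
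$\ps{f'(\theta)-f'(\eta)}{\theta-\eta}\ge\mu\norm{\theta-\eta}^2$ for all
$\theta,\eta$.
\item[A2.] The function $f$ is of class $\mathrm C^5$ in a neighborhood of its
minimizer $\ts$.
\item[A3.] The random fields $(\eps_k)_{k\ge1}$ are i.i.d., and
$\E[\eps_1(\theta)]=0$ for all $\theta$.
\item[A4($p$).] The moment $\tau_p=\E^{1/p}[\norm{\eps_1(\ts)}^p]$ is finite,
and $f_1'$ is almost surely $L$-co-coercive:
$\norm{f_1'(\theta)-f_1'(\eta)}^2\le L\ps{f_1'(\theta)-f_1'(\eta)}{\theta-\eta}$
for all $\theta,\eta$.
\item[A5.] The covariance $\cC(\theta)=\E[\eps_1(\theta)^{\otimes2}]$ is of
class $\mathrm C^2$ in a neighborhood of $\ts$.
\end{description}

Each of these is implied by the assumption with the same number in \cite{DDB}.
There, $f$ is $\mathrm C^5$ on $\R^d$ with bounded derivatives of orders two to
five, $\cC$ is $\mathrm C^3$ on $\R^d$ with derivatives of polynomial growth of
some degree $k_\eps$, and the theorem is proved under A4($p$) with
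$p=\max\{6,2(k_\eps+1)\}$. We only need $p=3$.

By the Cauchy-Schwarz inequality, A4 makes $f'_1$ almost surely $L$-Lipschitz.
Hence $f'$ is $L$-Lipschitz, $\mu\le L$, and almost surely, for all $\theta$,
\begin{equation}\label{eq:growth}
\norm{f_1'(\theta)}\le L\norm{\theta-\ts}+\xi,
\qquad\text{where }\xi=\norm{\eps_1(\ts)} .
\end{equation}

\subsection{Summary and discussion of main results}

Let $H=f''(\ts)$, with eigenvalues $\lambda_1,\dots,\lambda_d\ge\mu$. In an
orthonormal eigenbasis of $H$, the operator $H\otimes I+I\otimes H$ multiplies
the entry $(i,j)$ of a matrix by $\lambda_i+\lambda_j>0$. It is therefore
invertible, and we set
\begin{equation}\label{eq:coef}
S=(H\otimes I+I\otimes H)^{-1}\cC(\ts),
\qquad
\Delta=-\tfrac12\,H^{-1}f'''(\ts)S .
\end{equation}
The matrix $S$ is symmetric and satisfies $HS+SH=\cC(\ts)$.
Theorem~\ref{th:moments} states that under $\pg$, the vector $\theta-\ts$ has
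mean $\gamma\Delta$ and second moment $\gamma S$, up to $O(\gamma^2)$.
Theorem~\ref{th:weak} states that these two quantities determine $\pg(g)$ to the
same precision for any regular $g$. We prove the second statement directly, and
the first is a special case. It follows that the Richardson-Romberg combination
$2\bar\theta_k^{(\gamma)}-\bar\theta_k^{(2\gamma)}$ has asymptotic bias
$O(\gamma^2)$.

In the arXiv version of \cite[Theorem~4]{DDB}, the vector $\Delta$ is printed
without the factor $-1/2$. This is a misprint. The proof given there contains
the relation
$H(\tav-\ts)+\frac12f'''(\ts)\int(\theta-\ts)^{\otimes2}\pg(\mathrm d\theta)
=O(\gamma^{3/2})$, which leads to \eqref{eq:coef}.

Our subject is the dependence of $\pg$ on $\gamma$. The paper \cite{DDB} also
contains expansions in the number of iterations, namely its Theorem~5 and the
transient terms of its Theorem~7. These are separate results, which we do not
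reprove.

\subsection{Related work}

The matrix $S$ is classical: it is the covariance of the Gaussian limit of the
rescaled stationary distribution \cite{Pflug}. The equality $\tav=\ts$ for
quadratic $f$ is exploited in \cite{BM}.

The expansion of \cite{DDB} has been revisited several times. Sheshukova et
al.\ \cite[Proposition~2]{She} weaken the smoothness and co-coercivity
assumptions and obtain a remainder $O(\gamma^{3/2})$ with six moments. Li, Lou,
Richter and Wu \cite[Theorem~7]{LLRW} obtain one more term of the expansion,
assuming at least five moments. Markovian noise is treated by Huo et al.\
\cite{Huo} and by Allmeier and Gast \cite{AG}. The latter reach the remainder
$O(\gamma^2)$ for iterates confined to a compact set, through a comparison of
generators and decay estimates for the derivatives of the deterministic
dynamics. For two-timescale recursions, Madhusudanarao and Singh \cite{MS}
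assume a bound on the stationary fourth moment, and use a cancellation in the
third moment to sharpen their remainder when the noise is additive and
independent. These works cover models, or orders of expansion, that we do not
consider.

The closest argument to ours is the second method of \cite{DDB}. We take from it
the idea of expanding a function $h$ along one step of the chain, with
$\ps{f'}{h'}$ matched to the test function. This idea belongs to the weak error
analysis of discretized diffusions \cite{TT}, and it also underlies refined mean
field approximations \cite{GVH}. Our other ingredients have well-known origins
too. Bounding a stationary expectation by a drift inequality, in place of a
Poisson equation, is developed systematically by Glynn and Zeevi \cite{GZ}.
Solving a transport equation degree by degree at an equilibrium is the
homological equation of Poincar\'e's normal form theory
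\cite[Chapter~5]{Arnold}. The contraction in Proposition~\ref{prop:pi} is the
one used in \cite{DDB}, and the computation leading to \eqref{eq:m2} is standard
\cite{NWS}. To our knowledge, what is new is the pair of rational functions in
\eqref{eq:idea}, the resulting proof, and the threshold of three moments.

\section{Detailed analysis}

\paragraph{Limit distribution}
Let $\Rg(\theta,\cdot)$ be the law of $\theta-\gamma f_1'(\theta)$, so that
$\Rg$ is the Markov kernel of \eqref{eq:sgd}. Let $\cP_2$ be the set of
probability measures on $\R^d$ with a finite second moment. For
$\nu,\nu'\in\cP_2$, the Wasserstein distance $W_2(\nu,\nu')$ is the infimum of
$\E^{1/2}[\norm{X-X'}^2]$ over all pairs with $X\sim\nu$ and $X'\sim\nu'$. The
metric space $(\cP_2,W_2)$ is complete \cite[Theorem~6.18]{Villani}. This is the
only result that we quote from the literature.

\begin{proposition}\label{prop:pi}
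Assume A1, A3 and A4(2). Let $\gamma\in(0,2/L)$ and
$\rho=(1-\gamma\mu(2-\gamma L))^{1/2}\in[0,1)$. Then $\Rg$ has a unique
invariant probability measure $\pg$. It belongs to $\cP_2$, and for all
$\theta\in\R^d$ and $k\ge0$,
\begin{equation}\label{eq:contract}
W_2(\delta_\theta\Rg^k,\pg)\le\rho^k\,W_2(\delta_\theta,\pg),
\qquad
W_2(\delta_{\ts},\pg)\le\frac{\gamma\tau_2}{1-\rho}.
\end{equation}
\end{proposition}

\begin{proof}
Expanding the square and using A4, A3 and A1 in this order,
\[
\E\big[\norm{\theta-\eta-\gamma(f_1'(\theta)-f_1'(\eta))}^2\big]
\le\norm{\theta-\eta}^2-\gamma(2-\gamma L)\ps{f'(\theta)-f'(\eta)}{\theta-\eta}
\le\rho^2\norm{\theta-\eta}^2 .
\]
The map $\nu\mapsto\nu\Rg$ preserves $\cP_2$ by \eqref{eq:growth}. Integrating
the last display over couplings shows that it is a $\rho$-contraction. Since
$W_2(\delta_{\ts},\delta_{\ts}\Rg)=\gamma\tau_2$, Banach's fixed point theorem
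gives $\pg$ and \eqref{eq:contract}. If $\nu$ is any invariant probability
measure and $u$ is bounded and Lipschitz, then $\nu(u)=\nu(\Rg^ku)\to\pg(u)$ by
\eqref{eq:contract} and dominated convergence. Hence $\nu=\pg$.
\end{proof}

\subsection{Expansion of the moments of $\pg$ for small $\gamma$}
\label{sec:moments}

The following statement contains \cite[Theorem~4]{DDB}.

\begin{theorem}\label{th:moments}
Assume A1, A2, A3, A4(3) and A5, and let $\gamma\in(0,2/L)$. With $S$ and
$\Delta$ given by \eqref{eq:coef},
\[
\tav-\ts=\gamma\Delta+O(\gamma^2),
\qquad
\int_{\R^d}(\theta-\ts)^{\otimes2}\,\pg(\mathrm d\theta)=\gamma S+O(\gamma^2).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:weak} below to $g(\theta)=(\theta-\ts)_i$ and to
$g(\theta)=(\theta-\ts)_i(\theta-\ts)_j$.
\end{proof}

By \eqref{eq:contract}, the second moment of $\pg$ is bounded when $\gamma$
ranges over a compact subset of $(0,2/L)$. The remainders in
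Theorems~\ref{th:moments} and~\ref{th:weak} are therefore at most $c\gamma^2$ on
the whole interval $(0,\gamma_0]$, for any fixed $\gamma_0<2/L$. One cannot take
$\gamma_0=2/L$: for $f(\theta)=L\theta^2/2$ and additive noise of variance one,
the second moment equals $\gamma/(L(2-\gamma L))$.

\begin{corollary}\label{cor:rr}
Under the same assumptions, for all $\gamma\in(0,1/(2L)]$, $k\ge1$ and
$\theta_0\in\R^d$, both
$\norm{\E[\bar\theta_k^{(\gamma)}]-\ts-\gamma\Delta}$ and
$\norm{\E[2\bar\theta_k^{(\gamma)}-\bar\theta_k^{(2\gamma)}]-\ts}$ are at most
$c\gamma^2+c(1+\norm{\theta_0-\ts})/(k\gamma)$.
\end{corollary}

\begin{proof}
For any step-size $\gamma\le1/L$ we have $1-\rho\ge\gamma\mu/2$, so
\eqref{eq:contract} gives
$\norm{\E[\theta_j^{(\gamma)}]-\tav}\le\rho^j(\norm{\theta_0-\ts}+2\tau_2/\mu)$.
Sum over $j$ and use Theorem~\ref{th:moments}, at step-sizes $\gamma$ and
$2\gamma$.
\end{proof}

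\subsection{Weak error expansion}\label{sec:weak}

Let $\cG^n$ be the set of Borel functions $g:\R^d\to\R$ that are of class
$\mathrm C^n$ in a neighborhood of $\ts$ and satisfy
$|g(\theta)|\le c(1+\norm\theta)^2$ on $\R^d$.

\begin{theorem}\label{th:weak}
Assume A1, A2, A3, A4(3) and A5. For every $g\in\cG^4$,
\begin{equation}\label{eq:weak}
\pg(g)=g(\ts)
+\gamma\Big\{\ps{g'(\ts)}{\Delta}+\tfrac12\tr\big(g''(\ts)S\big)\Big\}
+O(\gamma^2).
\end{equation}
\end{theorem}

\begin{proof}
See Sections~\ref{sec:prelim} and~\ref{sec:mainproof}.
\end{proof}

Test functions of faster growth need more moments of the noise, if only to be
integrable. The next statement is a complement, and is not used for
Theorem~\ref{th:moments}.

\begin{corollary}\label{cor:poly}
Let $q\ge4$, and assume A1, A2, A3, A4($q$) and A5. Then \eqref{eq:weak} holds
for every Borel function $g$ that is $\mathrm C^4$ near $\ts$ and satisfies
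$|g(\theta)|\le c(1+\norm\theta)^q$.
\end{corollary}

\begin{proof}
See Section~\ref{sec:poly}.
\end{proof}

This contains the stationary form of \cite[Theorem~7]{DDB}, in which $g$ has
growth of degree $p+1$ and the noise has at least $2p+6$ moments.

\subsection{Discussion}

We compare the steps needed by each approach, taking $\ts=0$.

\paragraph{Earlier arguments}
Both methods of \cite{DDB} begin by showing that
$\pg(\norm\cdot^{2p})=O(\gamma^p)$, through a multinomial expansion of the
recursion. The first method then proves the theorem with remainder
$O(\gamma^{3/2})$ and uses this to expand integrals involving $\cC$. It next
solves an equation for the third moment tensor, and finally returns to the
second moment and to the mean. The second method bounds the successive
derivatives of the gradient flow, by Fa\`a di Bruno's formula and Gr\"onwall's
inequality. It deduces the regularity of the Poisson solution, and applies the
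resulting expansion twice.

\paragraph{Present argument}
We test stationarity against the two functions
\[
h_\pm(\theta)=\frac{P(\theta)\pm\kappa\norm\theta^4}{1+\norm\theta^2},
\]
where $P$ is a cubic polynomial and $\kappa$ is a large constant. Each part of
this formula removes one of the steps above. The cubic part of $P$ absorbs the
terms of size $\gamma^{3/2}$. It does not affect $h_\pm''(0)$, so it is never
computed, and no third moment appears. The quartic term turns a solution of the
Poisson equation to order three at a single point into inequalities valid on
$\R^d$, so the flow is not needed. The denominator keeps the growth quadratic,
so that $\pg\in\cP_2$ provides all the integrability we use, and no bound on
higher moments is needed.

\section{Conclusion}

The first-order expansion of the stationary distribution of SGD follows from a
second moment bound, a Taylor expansion along one step, and a triangular linear
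system. The proof also shows what the result depends on: smoothness matters only
near the optimum, and the noise needs three moments. Two natural questions are
(a) whether the same enclosure shortens the analysis of Markovian noise, and (b)
how many moments are needed for each further term of the expansion.

\section{Postponed proofs}

After a translation and a rotation, we may assume that $\ts=0$ and
$H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Throughout this section,
$\gamma\le1/(2L)$. Let $X\sim\pg$ be independent of $\eps_1$, and let
$G=f_1'(X)$. By Proposition~\ref{prop:pi} and \eqref{eq:growth}, $X$ and $G$ are
square integrable, and
\begin{equation}\label{eq:stat}
\E[G\mid X]=f'(X),\qquad X-\gamma G\sim\pg .
\end{equation}

\subsection{Preliminary results}\label{sec:prelim}

\begin{lemma}\label{lem:first}
Assume A1, A2, A3 and A4(2). Then $\pg(u)=u(0)+O(\gamma)$ for every
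$u\in\cG^2$.
\end{lemma}

\begin{proof}
Let $a=\E[\ps{f'(X)}{X}]\ge0$. By \eqref{eq:stat}, $X$ and $X-\gamma G$ have the
same mean and the same mean square, that is, $\pg(f')=0$ and
$2a=\gamma\E[\norm G^2]$. Co-coercivity gives
$\norm G^2\le2L\ps{G-f_1'(0)}{X}+2\xi^2$, so that
$2a\le2\gamma La+2\gamma\tau_2^2\le a+2\gamma\tau_2^2$. By A1,
\begin{equation}\label{eq:m2}
\E[\norm X^2]\le a/\mu\le2\gamma\tau_2^2/\mu .
\end{equation}
For $u\in\cG^2$ we have $|u(\theta)-u(0)-\ps{u'(0)}{\theta}|\le c\norm\theta^2$
on $\R^d$, by Taylor's formula near $0$ and by the growth condition elsewhere.
Hence
\[
\pg(u)=u(0)+\ps{u'(0)}{\tav}+O(\gamma).
\]
Applied to the coordinates of $f'$, this reads $0=H\tav+O(\gamma)$. Thus
$\tav=O(\gamma)$, and the lemma follows.
\end{proof}

Let $\cH$ be the vector space of functions
$h(\theta)=P(\theta)/(1+\norm\theta^2)$, where $P$ is a polynomial of degree at
most four. A partial derivative of order $j$ of such a function is the quotient
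of a polynomial of degree at most $4+j$ by $(1+\norm\theta^2)^{j+1}$. Therefore
\begin{equation}\label{eq:H}
\norm{h^{(j)}(\theta)}\le c\,(1+\norm\theta)^{2-j},\qquad 0\le j\le3 .
\end{equation}
We write $\cD h=\ps{f'}{h'}$. For $h\in\cH$, the function $\cD h$ vanishes at
$0$, and it belongs to $\cG^4$ by A2 and \eqref{eq:H}. The next lemma shows that
its integral depends, to first order, only on $h''(0)$.

\begin{lemma}\label{lem:stat}
Assume A1, A2, A3, A4(3) and A5. For every $h\in\cH$,
\[
\pg(\cD h)=\frac\gamma2\tr\big(h''(0)\,\cC(0)\big)+O(\gamma^2).
\]
\end{lemma}

\begin{proof}
By Taylor's formula and \eqref{eq:H}, there is a point $Y$ on the segment from
$X$ to $X-\gamma G$ such that
\begin{equation}\label{eq:taylor}
h(X-\gamma G)-h(X)=-\gamma\ps{h'(X)}{G}+\frac{\gamma^2}2\ps{h''(X)G}{G}+r,
\qquad |r|\le c\gamma^3\frac{\norm G^3}{1+\norm Y}.
\end{equation}
By \eqref{eq:growth}, $\norm G\le L\norm X+\xi\le L\norm Y+\gamma L\norm G+\xi$.
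As $\gamma L\le1/2$, we get $\norm G\le2(L+\xi)(1+\norm Y)$. Consequently
\[
\E[|r|]\le c\gamma^3\,\E\big[(L+\xi)(L\norm X+\xi)^2\big]=O(\gamma^3),
\]
because $X$ and $\xi$ are independent, $\E[\xi^3]<\infty$, and \eqref{eq:m2}
holds. The other terms of \eqref{eq:taylor} are integrable by \eqref{eq:H}, and
the left-hand side has mean zero by \eqref{eq:stat}. Taking expectations and
dividing by $\gamma$,
\[
\pg(\cD h)=\frac\gamma2\,\pg(u)+O(\gamma^2),
\qquad
u(\theta)=\E\big[\ps{h''(\theta)f_1'(\theta)}{f_1'(\theta)}\big]
=\tr\Big(h''(\theta)\big[\cC(\theta)+f'(\theta)^{\otimes2}\big]\Big).
\]
The function $u$ has at most quadratic growth by \eqref{eq:growth} and
\eqref{eq:H}, and it is $\mathrm C^2$ near $0$ by A2 and A5.
Lemma~\ref{lem:first} gives $\pg(u)=\tr(h''(0)\cC(0))+O(\gamma)$.
\end{proof}

The last lemma is deterministic. It involves the function
\[
V(\theta)=\frac{\norm\theta^4}{1+\norm\theta^2},
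\]
which belongs to $\cH$ and satisfies $V''(0)=0$. With $s=\norm\theta^2$,
Assumption A1 gives
\begin{equation}\label{eq:V}
\cD V(\theta)=\frac{2s(s+2)}{(1+s)^2}\,\ps{f'(\theta)}{\theta}
\ge\frac{2\mu s^2}{1+s}=2\mu V(\theta).
\end{equation}

\begin{lemma}\label{lem:alg}
Assume A1, A2, A3 and A4(2). For every $g\in\cG^4$ with $g(0)=0$, there are
$h\in\cH$ and $K\ge0$ such that $|g-\cD h|\le KV$ on $\R^d$.
\end{lemma}

\begin{proof}
Let $E$ be the span of the monomials
$\theta^\alpha=\theta_1^{\alpha_1}\cdots\theta_d^{\alpha_d}$ of degrees one, two
and three. For $P\in E$, let $h_P=P/(1+\norm\cdot^2)$, and let $TP\in E$ be the
Taylor polynomial of order three of $\cD h_P$ at $0$. The map $T:E\to E$ is
linear. Since $\partial_if(\theta)=\lambda_i\theta_i+O(\norm\theta^2)$ near $0$,
\[
T\theta^\alpha=(\alpha_1\lambda_1+\dots+\alpha_d\lambda_d)\,\theta^\alpha
+\text{terms of higher degree}.
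\]
When the monomials are ordered by degree, $T$ is thus triangular with positive
diagonal entries, hence invertible. Choose $P$ so that $TP$ is the Taylor
polynomial of order three of $g$ at $0$, and let $h=h_P$. Then $g-\cD h\in\cG^4$
is bounded in absolute value by $c\norm\theta^4$ on a ball centered at $0$, and
by $c(1+\norm\theta)^2$ outside this ball. In each region, the bound is at most
a constant multiple of $V$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:weak}}\label{sec:mainproof}

We may assume that $g(0)=0$. Take $h$ and $K$ from Lemma~\ref{lem:alg}, and let
$h_\pm=h\pm KV/(2\mu)\in\cH$. These functions do not depend on $\gamma$. By
\eqref{eq:V} and $V''(0)=0$,
\[
\cD h_-\le g\le\cD h_+,\qquad h_-''(0)=h_+''(0)=h''(0).
\]
Integrating against $\pg$ and applying Lemma~\ref{lem:stat} to $h_-$ and $h_+$,
we obtain
\begin{equation}\label{eq:almost}
\pg(g)=\frac\gamma2\tr\big(h''(0)\,\cC(0)\big)+O(\gamma^2).
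\end{equation}

It remains to express the coefficient in terms of $g$. The functions $g$ and
$\cD h=\sum_l\partial_lf\,\partial_lh$ differ by $O(\norm\theta^4)$, so they
have the same gradient and the same Hessian at $0$. Since $f'(0)=0$, the product
rule gives $g'(0)=Hh'(0)$ and
\begin{align*}
\tr\big(g''(0)S\big)
&=\ps{f'''(0)S}{h'(0)}+\tr\big(h''(0)(HS+SH)\big)\\
&=-2\ps{\Delta}{g'(0)}+\tr\big(h''(0)\,\cC(0)\big),
\end{align*}
where the second equality uses \eqref{eq:coef}. Substituting in
\eqref{eq:almost} yields \eqref{eq:weak}. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}\label{sec:poly}

Theorem~\ref{th:weak} applies to $g\mathbf 1_{\{\norm\theta\le1\}}$, and
$|g|\mathbf 1_{\{\norm\theta>1\}}\le cU$ with $U(\theta)=\norm\theta^q$. As
$q\ge4$, it suffices to show that $\pg(U)=O(\gamma^{q/2})$. We have
$\ps{f'}{U'}\ge q\mu U$ and $\norm{U''(\theta)}\le q^2\norm\theta^{q-2}$. By
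Taylor's formula and \eqref{eq:growth},
\begin{align*}
\Rg U(\theta)
&\le(1-q\mu\gamma)U(\theta)
+c\,\E\big[\gamma^2\norm\theta^{q-2}\norm{f_1'(\theta)}^2
+\gamma^q\norm{f_1'(\theta)}^q\big]\\
&\le(1-q\mu\gamma+c\gamma^2)U(\theta)+c\gamma^2\norm\theta^{q-2}+c\gamma^q .
\end{align*}
By Young's inequality, the middle term is at most
$\mu\gamma U(\theta)+c\gamma^{1+q/2}$. For small $\gamma$ we deduce that
$\Rg U\le(1-\mu\gamma)U+c\gamma^{1+q/2}$, and so $\Rg^kU(0)\le c\gamma^{q/2}$
for all $k$. For $M>0$, the function $\min(U,M)$ is Lipschitz. Letting
$k\to\infty$ and using \eqref{eq:contract} gives
$\pg(\min(U,M))\le c\gamma^{q/2}$, and we conclude by letting $M\to\infty$. \qed

\subsection{Discussion of the moment assumption on the noise}\label{sec:noise}

The third moment of the noise was used once, to bound $r$ in \eqref{eq:taylor}.
The following example shows that no smaller exponent suffices. It exploits the
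fact that a noise value of size $1/\gamma$ keeps the chain away from $\ts$ for
about $1/\gamma$ steps.

\begin{proposition}
For every $p\in[2,3)$, there is a one-dimensional problem satisfying A1, A2, A3,
A4($p$) and A5 for which $\gamma^{-2}|\tav-\ts-\gamma\Delta|\to\infty$ as
$\gamma\to0$.
\end{proposition}

\begin{proof}
Let $w$ be a smooth function that vanishes on $(-\infty,1]$ and whose second
derivative is a probability density supported in $[1,2]$. Define $f$ by
$f'(\theta)=\theta+w(\theta)$. Fix $b\in(p,3)$, and let $\eps_k(\theta)=\zeta_k$,
where the $\zeta_k$ are i.i.d.\ and symmetric with $\PP(|\zeta_1|\ge t)=t^{-b}$
for $t\ge1$. The assumptions hold with $\mu=1$ and $L=2$, and $\ts=\Delta=0$.

The function $w$ is nonnegative, and on $[2,\infty)$ it is positive and affine
with slope one. Hence $w\ge cf'$ on $[2,\infty)$, and $\pg(f')=0$ gives
\[
-\tav=\pg(w)\ge c\,\E\big[f'(X)\mathbf 1_{\{X>2\}}\big].
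\]
Let $\phi(\theta)=\max(\theta-2,0)$ and
$Z=\phi(X-\gamma G)-\phi(X)+\gamma G\mathbf 1_{\{X>2\}}$. By convexity $Z\ge0$,
and by \eqref{eq:stat}, $\E[Z]=\gamma\E[f'(X)\mathbf 1_{\{X>2\}}]$. If $|X|\le1$
and $\zeta_1\le-4/\gamma$, then $X-\gamma G=(1-\gamma)X-\gamma\zeta_1\ge3$, so
that $Z\ge1$. These two events are independent, and $\PP(|X|\le1)\ge1/2$ for
small $\gamma$ by \eqref{eq:m2}. Therefore $\E[Z]\ge c\gamma^b$ and
$|\tav|\ge c\gamma^{b-1}$, with $b-1<2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} S.~Allmeier and N.~Gast.
Computing the bias of constant-step stochastic approximation with Markovian
noise. In \emph{Advances in Neural Information Processing Systems}, 2024.
arXiv:2405.14285.

\bibitem{Arnold} V.~I. Arnold.
\emph{Geometrical Methods in the Theory of Ordinary Differential Equations}.
Springer, second edition, 1988.

\bibitem{BM} F.~Bach and E.~Moulines.
Non-strongly-convex smooth stochastic approximation with convergence rate
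$O(1/n)$. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{DDB} A.~Dieuleveut, A.~Durmus, and F.~Bach.
Bridging the gap between constant step size stochastic gradient descent and
Markov chains. \emph{Ann. Statist.}, 48(3):1348--1382, 2020.
Statements are cited from the arXiv version, arXiv:1707.06386.

\bibitem{GVH} N.~Gast and B.~Van~Houdt.
A refined mean field approximation.
\emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(2), 2017.

\bibitem{GZ} P.~W. Glynn and A.~Zeevi.
Bounding stationary expectations of Markov processes.
In \emph{Markov Processes and Related Topics: A Festschrift for Thomas
G.~Kurtz}, IMS Collections 4, pages 195--214, 2008.

\bibitem{Huo} D.~Huo, Y.~Zhang, Y.~Chen, and Q.~Xie.
The collusion of memory and nonlinearity in stochastic approximation with
constant stepsize. arXiv:2405.16732, 2024.

\bibitem{LLRW} J.~Li, Z.~Lou, S.~Richter, and W.~B. Wu.
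Stochastic gradient descent: a nonlinear time series perspective.
arXiv:2610.20894, 2026.

\bibitem{MS} A.~Ch. Madhusudanarao and R.~Singh.
Stationary bias and extrapolation in nonlinear two-timescale stochastic
approximation. arXiv:2610.10246, 2026.

\bibitem{NWS} D.~Needell, R.~Ward, and N.~Srebro.
Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz
algorithm. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{Pflug} G.~Ch. Pflug.
Stochastic minimization with constant step-size: asymptotic laws.
\emph{SIAM J. Control Optim.}, 24(4):655--666, 1986.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky.
Acceleration of stochastic approximation by averaging.
\emph{SIAM J. Control Optim.}, 30(4):838--855, 1992.

\bibitem{RM} H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Ann. Math. Statist.}, 22(3):400--407, 1951.

\bibitem{She} M.~Sheshukova, D.~Belomestny, A.~Durmus, E.~Moulines, A.~Naumov,
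and S.~Samsonov.
Nonasymptotic analysis of stochastic gradient descent with the
Richardson-Romberg extrapolation. arXiv:2410.05106, 2024.

\bibitem{TT} D.~Talay and L.~Tubaro.
Expansion of the global error for numerical schemes solving stochastic
differential equations. \emph{Stochastic Anal. Appl.}, 8(4):483--509, 1990.

\bibitem{Villani} C.~Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
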